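\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the SDDE approximation to Deep Q-Network]{A Short Proof of the Approximation to Deep Q-Network by Stochastic Delay Differential Equations}
\author{Claude}
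\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lu and Mo bounded the Wasserstein-1 distance between a noisy Deep Q-Network (DQN) iteration and a stochastic delay differential equation (SDDE), using a Lindeberg principle and derivative estimates for a diffusion semigroup. In this paper, we derive their theorem from the triangle inequality and It\^o's isometry. The hypotheses are unchanged, the constant is explicit, and the logarithmic factor disappears. A second short argument, by synchronous coupling, shows that on any fixed time interval the error is $O(\sqrt\eta)$ in the step size $\eta$, uniformly in the update period of the target network.
\end{abstract}

\maketitle

\section{Introduction}
Q-learning \cite{WD} is a basic method of reinforcement learning, which finds a policy by estimating the optimal action-value function. The Deep Q-Network (DQN) of \cite{Mnih} represents this function by a neural network and adds two devices. Experience replay draws the training data from a buffer, and the target network keeps the weights in the Bellman target frozen for $m$ steps at a time.

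Lu and Mo \cite{LM} modelled the DQN weights $\theta_n$, with step size $\eta$ and exploration noise of strength $\delta$, by the solution $X_t$ of a stochastic delay differential equation (SDDE). Their main theorem \cite[Theorem 3.1]{LM} states that, for $T>m$ and small $\eta\le\delta\le1$,
\begin{equation}\label{e:LM}
W_1\big(\cL(X_{T\eta}),\cL(\theta_T)\big)\le C\,(\eta\delta)^{\frac12}\Big(1+|\ln\eta|+\frac{\delta}{\eta^{1/4}}\Big)\big(\E|\theta_0|^4+1\big)^{\frac74},
\end{equation}
where $C$ depends on the number of steps $T$, on $m$, on the dimension and on bounds for the coefficients.

We give an elementary proof of \eqref{e:LM}. Since $\eta\le\sqrt{\eta\delta}$, either process moves by $O(\sqrt{\eta\delta})$ in one step, and the two start at the same point. Adding up these displacements proves the theorem. For bounded $T\eta$ the resulting constant is linear in $T$. Nothing is lost here, because the proof in \cite{LM} ends by adding $\lfloor T/m\rfloor$ error terms, each of the order displayed in \eqref{e:LM}.

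A constant linear in $T$ does not give convergence when $T\eta$ is fixed and $\eta\to0$. We treat this regime as well, by driving both processes with the same Brownian motion. The exploration noise then cancels, and the remaining noise is a martingale of size $\eta\sqrt T$.

\subsection{Literature review and motivations}
The treatment of replay data as independent samples appears in \cite{Fan}, and the approximation of stochastic gradient algorithms by diffusions was developed in \cite{LTE}. Chen, Lu and Xu \cite{CLX} approximated variance reduced Langevin dynamics by an SDDE, combining Malliavin calculus with the refined Lindeberg principle of \cite{CSX}; see \cite{ZTD} for the case without added noise. The bound in \cite{CLX} is uniform in time under a dissipativity condition, and we do not recover it.

The closest work is \cite{LM}, to which the model, the SDDE and inequality \eqref{e:LM} are due. Its proof adapts \cite{CLX}. It requires three derivatives of the semigroup, fourth moments of the iterates, a comparison of generators, and a Lindeberg decomposition on each of two time scales. We know of no other proof, and our aim is to show that these ingredients can all be dropped.

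Our tools are classical. Synchronous coupling followed by Gronwall's inequality is the usual way to analyse the Euler scheme \cite{KP}, and it has been applied to stochastic gradient Langevin dynamics in \cite{DK,ZADS}. Fontaine, De Bortoli and Durmus \cite{FDD} coupled stochastic gradient descent with its diffusion approximation. They remark that the order $\sqrt\eta$ is reached even without modelling the gradient noise, and our second argument rests on the same observation.

\subsection{Notations and organization}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. A random vector $Y$ has law $\cL(Y)$ and norm $\|Y\|_2=(\E|Y|^2)^{1/2}$; for a random matrix, $\|\cdot\|_{\HS}$ replaces $|\cdot|$. For real $t\ge0$, the time of the latest target update is $\ul t=m\lfloor t/m\rfloor$.

Section \ref{s:setting} describes the algorithm. Section \ref{s:result} introduces the SDDE and states the two bounds, which are proved in Section \ref{s:proof}. The appendices contain a routine check on the coefficients and an example.

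\section{Background and setting}\label{s:setting}
Consider a Markov decision process with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $p$ and discount factor $\gamma\in(0,1)$. Let $Q(s,a;\theta)$ be a neural network with weights $\theta\in\R^d$. The following hypotheses are those of \cite{LM}.

\begin{assumption}\label{a:1}
The reward at $(s,a)$ has law $\mathcal N(R(s,a),V^2(s,a))$, where $R$ and $V$ are bounded and continuous.
\end{assumption}

\begin{assumption}\label{a:2}
The network has continuous activation functions and is of class $C^4$ in $\theta$. The function $Q$ and its $\theta$-derivatives up to order four are bounded on $\mathcal S\times\mathcal A\times\R^d$.
\end{assumption}

Only the first two derivatives will be used. As in \cite{LM}, the minibatch has size one and the replayed transitions $(s_n,a_n,s_n')$ are i.i.d., with $(s_n,a_n)\sim q$ and $s_n'\sim p(\cdot\,|s_n,a_n)$. For current weights $x$ and target weights $y$, put
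\begin{align*}
b_n(x,y)&=-\Big(R(s_n,a_n)+\gamma\max_{a\in\mathcal A}Q(s_n',a;y)-Q(s_n,a_n;x)\Big)\nabla_\theta Q(s_n,a_n;x),\\
v_n(x)&=V(s_n,a_n)\nabla_\theta Q(s_n,a_n;x).
\end{align*}
Let $W_n\sim\mathcal N(0,I_d)$ and $N_n\sim\mathcal N(0,1)$. These variables, the transitions and $\theta_0$ are all independent. We assume $\|\theta_0\|_2<\infty$, since otherwise the right side of \eqref{e:LM} is infinite. The noisy DQN iteration is
\begin{equation}\label{e:DQN}
\theta_{n+1}=\theta_n-\eta\,b_n(\theta_n,\theta_{\ul n})+\eta\,\zeta_n+\sqrt{\eta\delta}\,W_{n+1},\qquad n\ge0,
\end{equation}
where the reward noise $\zeta_n$ has one of the two forms
\[
\text{(I)}\quad\zeta_n=v_n(\theta_n)N_n,\qquad\qquad\text{(II)}\quad\zeta_n=\operatorname{diag}\big(v_n(\theta_n)\big)W_{n+1}.
\]

\begin{remark}
Form (I) comes from the algorithm \cite[(2.3)]{LM}, and form (II) is the recursion \cite[(3.1)]{LM} used in the analysis there. They do not have the same law in general. Our proofs apply to both.
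\end{remark}

\section{Main Result}\label{s:result}
Set $\lambda=\sqrt{\delta/\eta}$ and define
\begin{gather*}
b(x,y)=\E\,b_0(x,y),\qquad\Sigma(x,y)=\operatorname{Cov}\big(b_0(x,y)\big),\qquad\bar\beta(x)=\E\big[v_0(x)v_0(x)^{\mathsf T}\big],\\
\Gamma(x,y)=\Sigma(x,y)+\bar\beta(x),\qquad\sigma(x,y)=\big[\Gamma(x,y)+\lambda^2I_d\big]^{1/2}.
\end{gather*}
In particular,
\begin{equation}\label{e:HS}
\|\sigma\|_{\HS}^2=\tr\Gamma+\lambda^2d.
\end{equation}
With $\xi_n=(b-b_n)(\theta_n,\theta_{\ul n})+\zeta_n$, the iteration \eqref{e:DQN} becomes
\begin{equation}\label{e:chain}
\theta_{n+1}-\theta_n=\eta\big[-b(\theta_n,\theta_{\ul n})+\xi_n+\lambda W_{n+1}\big].
\end{equation}
Let $\cF_n$ be generated by $\theta_0$ and $(s_k,a_k,s_k',N_k,W_{k+1})_{k<n}$. Given $\cF_n$ and $(s_n,a_n,s_n')$, either form of $\zeta_n$ has mean zero and mean square norm $|v_n(\theta_n)|^2$. Hence
\begin{equation}\label{e:xi}
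\E[\xi_n\,|\,\cF_n]=0,\qquad\E\big[|\xi_n|^2\,\big|\,\cF_n\big]=\tr\Gamma(\theta_n,\theta_{\ul n}).
\end{equation}

The SDDE of \cite{LM} is
\begin{equation}\label{e:SDDE}
\mathrm dX_t=-b\big(X_t,X_{\lfloor\frac t{m\eta}\rfloor m\eta}\big)\,\mathrm dt+\sqrt\eta\,\sigma\big(X_t,X_{\lfloor\frac t{m\eta}\rfloor m\eta}\big)\,\mathrm dB_t,\qquad X_0=\theta_0,
\end{equation}
where the $d$-dimensional Brownian motion $B$ is independent of $\theta_0$. We keep the constants of that paper. Thus $\beta_{\max}=\sup_x\|\bar\beta(x)\|_{\HS}$, and $L,K>0$ are any numbers such that, for all $x,y,x',y'\in\R^d$,
\begin{align}
|b(x,y)-b(x',y')|&\le L\big(|x-x'|+|y-y'|\big),\label{e:L}\\
\|\sigma(x,y)\|_{\HS}&\le K|x-y|+K+\sqrt{\beta_{\max}}+\lambda\sqrt d.\label{e:K}
\end{align}
We also put $M=\sup_{x,y}\big(|b(x,y)|^2+\tr\Gamma(x,y)\big)^{1/2}$. Lemma \ref{l:coef} below shows that these constants exist and that \eqref{e:SDDE} is well posed.

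The distance $W_1(\mu,\nu)$ is the supremum of $|\mu(h)-\nu(h)|$ over all $1$-Lipschitz functions $h$. So, for $Y$ and $Y'$ on a common probability space,
\begin{equation}\label{e:W}
W_1\big(\cL(Y),\cL(Y')\big)\le\|Y-Y'\|_2.
\end{equation}

Our first theorem contains \cite[Theorem 3.1]{LM}.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $0<\delta\le1$ and $0<\eta\le\min\{\delta,\frac1{64L},\frac L{8K^2}\}$. Then, for every integer $T\ge1$,
\begin{equation}\label{e:main}
W_1\big(\cL(X_{T\eta}),\cL(\theta_T)\big)\le2c\,Te^{(4L+8K)T\eta}\,(\eta\delta)^{\frac12}\big(1+\|\theta_0\|_2\big),
\end{equation}
where $c=|b(0,0)|+2\big(L+K+\sqrt{\beta_{\max}}+\sqrt d\big)$. In particular, \eqref{e:LM} holds with $C=4c\,Te^{T}$, which depends only on $T,K,L,d,\beta_{\max}$ and $|b(0,0)|$.
\end{theorem}

The second bound remains useful when the number of steps is of order $1/\eta$.

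\begin{theorem}\label{t:horizon}
Let Assumptions \ref{a:1} and \ref{a:2} hold. For all $\eta,\delta>0$ and every integer $T\ge1$, with $\tau=T\eta$,
\begin{equation}\label{e:horizon}
W_1\big(\cL(X_{T\eta}),\cL(\theta_T)\big)\le e^{2L\tau}\Big[2M\sqrt{\tau\eta}+L\tau\big(2M\eta+\sqrt{\eta\delta d}\big)\Big].
\end{equation}
\end{theorem}

\begin{remark}\label{r:T}
Let $\eta\le\delta\le1$. The right side of \eqref{e:horizon} is at most $C_{\tau,L,M,d}\sqrt\eta$, whatever $m$ and the law of $\theta_0$ are. If $\delta\ge\eta^{1/6}$, then $\sqrt\eta\le(\eta\delta)^{1/2}\delta\eta^{-1/4}$, so \eqref{e:LM} holds with a constant that depends on $T$ only through $T\eta$. This strengthening is not claimed in \cite{LM}. For form (II) it is false when $\delta=\eta$, as Appendix \ref{ap:example} shows.
\end{remark}

\section{Primary lemma and the proofs of the main theorems}\label{s:proof}
Theorem \ref{t:main} is proved in Subsection \ref{ss:1} and Theorem \ref{t:horizon} in Subsection \ref{ss:2}. Neither proof relies on the other. Both use the following lemma, which includes \cite[Lemma 4.1]{LM} and is proved from the assumptions in Appendix \ref{ap:lemma}.

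\begin{lemma}\label{l:coef}
Under Assumptions \ref{a:1} and \ref{a:2}, the numbers $M$ and $\beta_{\max}$ are finite, \eqref{e:L} holds for some $L$, and \eqref{e:K} holds for every $K\ge M$. Equation \eqref{e:SDDE} has a unique strong solution, and $\|X_t\|_2$ is bounded on bounded intervals.
\end{lemma}

We measure time in steps. Let $Z_t=X_{t\eta}$ and $\hat B_t=\eta^{-1/2}B_{t\eta}$. Then $\hat B$ is a standard Brownian motion and
\begin{equation}\label{e:Z}
\mathrm dZ_t=\eta\big[-b(Z_t,Z_{\ul t})\,\mathrm dt+\sigma(Z_t,Z_{\ul t})\,\mathrm d\hat B_t\big].
\end{equation}
For $t\in[n,n+1]$, the triangle inequality and It\^o's isometry give
\begin{equation}\label{e:step}
\|Z_t-Z_n\|_2\le\eta\sup_{r\le n+1}\|b(Z_r,Z_{\ul r})\|_2+\eta\sup_{r\le n+1}\|\sigma(Z_r,Z_{\ul r})\|_2.
\end{equation}

\subsection{Approximation for a given number of steps}\label{ss:1}

\begin{proof}[Proof of Theorem \ref{t:main}]
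Let $U_t$ stand for either $Z_t$ or $\theta_{\lfloor t\rfloor}$, and put
\[
f_n=\sup_{0\le t\le n}\|U_t-\theta_0\|_2.
\]
Then $f_0=0$, and each $f_n$ is finite by Lemma \ref{l:coef}, \eqref{e:chain} and \eqref{e:xi}. For $t\le n+1$, \eqref{e:L} and \eqref{e:K} give
\begin{align*}
\|b(U_t,U_{\ul t})\|_2&\le\alpha_n:=|b(0,0)|+2L\|\theta_0\|_2+2Lf_{n+1},\\
\|\sigma(U_t,U_{\ul t})\|_2&\le\kappa_n:=K+\sqrt{\beta_{\max}}+\lambda\sqrt d+2Kf_{n+1}.
\end{align*}
It follows that
\[
\|U_t-U_n\|_2\le\eta(\alpha_n+2\kappa_n),\qquad t\in[n,n+1].
\]
For the SDDE this is a consequence of \eqref{e:step}. For the iteration it is a consequence of \eqref{e:chain}, because $\|\xi_n\|_2^2+\|\lambda W_{n+1}\|_2^2=\|\sigma(\theta_n,\theta_{\ul n})\|_2^2\le\kappa_n^2$ by \eqref{e:HS} and \eqref{e:xi}. Since $\eta\le\sqrt{\eta\delta}=\eta\lambda$, we obtain
\[
f_{n+1}\le f_n+\rho f_{n+1}+\varepsilon,\qquad\rho=(2L+4K)\eta,\qquad\varepsilon=c\sqrt{\eta\delta}\,\big(1+\|\theta_0\|_2\big).
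\]
The conditions on $\eta$ give $L\eta\le\frac1{64}$ and $(K\eta)^2\le\frac{L\eta}8\le\frac1{512}$. So $\rho\le\frac12$, and therefore $(1-\rho)^{-1}\le e^{2\rho}$. Thus $f_{n+1}\le e^{2\rho}(f_n+\varepsilon)$, and by induction $f_T\le Te^{2\rho T}\varepsilon$. Applying this to both processes and using \eqref{e:W},
\[
W_1\big(\cL(X_{T\eta}),\cL(\theta_T)\big)\le\|Z_T-\theta_0\|_2+\|\theta_T-\theta_0\|_2\le2Te^{2\rho T}\varepsilon,
\]
which is \eqref{e:main}. Inequality \eqref{e:LM} follows, as $2\rho\le1$ and $1+\|\theta_0\|_2\le2(\E|\theta_0|^4+1)^{1/4}$.
\end{proof}

\subsection{Approximation on a fixed time interval}\label{ss:2}

\begin{proof}[Proof of Theorem \ref{t:horizon}]
Take $B$ independent of $\theta_0$, the transitions and $(N_n)$, and run the iteration with $W_{n+1}=\hat B_{n+1}-\hat B_n$. This does not change the law of either process. By \eqref{e:chain} and \eqref{e:Z},
\begin{equation}\label{e:diff}
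\begin{split}
Z_n-\theta_n={}&-\eta\int_0^n\big[b(Z_t,Z_{\ul t})-b(\theta_{\lfloor t\rfloor},\theta_{\ul t})\big]\,\mathrm dt\\
&+\eta\int_0^n\big[\sigma(Z_t,Z_{\ul t})-\lambda I_d\big]\,\mathrm d\hat B_t-\eta\sum_{k<n}\xi_k.
\end{split}
\end{equation}
Each eigenvalue $\mu\ge0$ of $\Gamma$ satisfies $0\le\sqrt{\mu+\lambda^2}-\lambda\le\sqrt\mu$, so
\[
\|\sigma-\lambda I_d\|_{\HS}^2\le\tr\Gamma\le M^2.
\]
By \eqref{e:xi}, the $\xi_k$ are orthogonal in $L^2$ and $\|\xi_k\|_2\le M$. Hence, for $n\le T$, each of the last two terms of \eqref{e:diff} has $L^2$ norm at most $\eta M\sqrt T=M\sqrt{\tau\eta}$.

Put $g_n=\max_{k\le n}\|Z_k-\theta_k\|_2$ and let $t\in[k,k+1)$. By \eqref{e:step} and \eqref{e:HS},
\[
\|Z_t-Z_k\|_2\le\omega:=2M\eta+\sqrt{\eta\delta d}.
\]
Moreover, $\ul t$ is an integer not exceeding $k$. So \eqref{e:L} bounds the $L^2$ norm of the first integrand in \eqref{e:diff} by $L(\omega+2g_k)$. Altogether, for $n\le T$,
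\[
g_n\le D+2L\eta\sum_{k<n}g_k,\qquad D=2M\sqrt{\tau\eta}+L\tau\omega.
\]
By induction $g_n\le D(1+2L\eta)^n$. Thus $g_T\le De^{2L\tau}$, and \eqref{e:W} gives \eqref{e:horizon}.
\end{proof}

\section{Conclusion}
The estimate \eqref{e:LM} follows from the size of a single step of each process, and it holds without the factor $1+|\ln\eta|+\delta\eta^{-1/4}$. On a fixed time interval, sharing the exploration noise gives an error of order $\sqrt\eta$. In both arguments, experience replay enters only through \eqref{e:xi}. The target network is handled by a running maximum, which is why the bounds do not depend on $m$.

\appendix
\section{Proof of Lemma \ref{l:coef}}\label{ap:lemma}
By Assumption \ref{a:2}, the functions $Q$ and $\nabla_\theta Q$ are bounded and Lipschitz in $\theta$, uniformly in $(s,a)$. This property is preserved by finite maxima, sums, products and expectations. As $R$ and $V$ are bounded, it follows that $b$, $\bar\beta$ and $\Gamma$ are bounded and Lipschitz. This gives \eqref{e:L} and the finiteness of $M$ and $\beta_{\max}$. By \eqref{e:HS} we have $\|\sigma\|_{\HS}\le M+\lambda\sqrt d$, which gives \eqref{e:K}.

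The map $\sigma$ is Lipschitz too. Indeed, let $P,P'\succeq\lambda I_d$ be two of its values and let $\Delta=P-P'$. Then $P^2-P'^2=P\Delta+\Delta P'$, so
\[
2\lambda\|\Delta\|_{\HS}^2\le\tr\big(\Delta(P^2-P'^2)\big)\le\|\Delta\|_{\HS}\,\|P^2-P'^2\|_{\HS},
\]
and $P^2-P'^2$ is the corresponding increment of $\Gamma$.

By It\^o's theorem \cite[Chapter 5, Theorems 2.5 and 2.9]{KS}, a stochastic differential equation with globally Lipschitz coefficients, started from a square-integrable value independent of the noise, has a unique strong solution with locally bounded second moments. Apply this successively on the intervals $[km\eta,(k+1)m\eta]$ to the pair $(X_t,X_{km\eta})$, whose second component is constant there. \qed

\section{The example in Remark \ref{r:T}}\label{ap:example}
This example is not used in the proofs. Take form (II) with $d=2$, a single action, and $s_n,s_n'$ independent and uniform on $[0,2\pi]$. Let
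\[
Q(s,a;\theta)=\sin\big(s+\theta^{(1)}+\theta^{(2)}\big),\qquad R=0,\quad V=1,\quad\theta_0=0,\quad\delta=\eta=1/T.
\]
Then $\lambda=1$, $b=0$, and $\sigma$ is a constant matrix independent of $T$. The unit vector $u=(1,-1)/\sqrt2$ is orthogonal to $\nabla_\theta Q$, so $\langle u,b_n\rangle=0$, $\Gamma u=0$ and $\sigma u=u$. With $\chi_n=\cos(s_n+\theta_n^{(1)}+\theta_n^{(2)})$, we get
\[
\langle u,X_1\rangle\sim\mathcal N(0,\eta),\qquad\langle u,\theta_T\rangle=\eta\sum_{n<T}(1+\chi_n)\langle u,W_{n+1}\rangle.
\]
Given $\cF_n$, the variable $\chi_n$ has the law of $\cos s_0$ and is independent of $W_{n+1}$. The summands are therefore i.i.d.\ and centred, with variance $3/2$ and a law that does not depend on $T$. We test with $h(x)=|\langle u,x\rangle|$. The normalized sums are bounded in $L^2$, so the central limit theorem gives convergence of their first absolute moments, and
\[
\liminf_{T\to\infty}\eta^{-1/2}\,W_1\big(\cL(X_1),\cL(\theta_T)\big)\ge\sqrt{2/\pi}\,\big(\sqrt{3/2}-1\big)>0.
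\]
Hence the order $\sqrt\eta$ in Theorem \ref{t:horizon} is attained. The factor multiplying $C$ in \eqref{e:LM} is $O(\eta|\ln\eta|)$ here, so $C$ must grow with $T$ even though $T\eta=1$.

\end{document}
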